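# Bernstein approximation of multi-vehicle missions: nearly logarithmic order is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein polynomials are attractive for multi-vehicle trajectory generation because separation can be verified for all times, even at low order. This does not imply that separated trajectories of low order exist, and approximation theory is discouraging. To follow a collision-free motion of $n$ closely spaced vehicles to within the safety distance, the standard estimates call for an order that is a power of $n$.

This paper shows that the order actually required is $(\log n)^{1+o(1)}$. We consider minimum-time missions in obstacle-free space of any dimension $d\ge2$. If the initial and final formations are spaced by a sufficiently large constant multiple of the safety distance, one Bernstein polynomial of order $O(\log n\log\log n)$ per vehicle attains the optimal time within a factor $1+\varepsilon$. The speed and separation constraints hold at every instant. For arbitrary formations the same is true up to an additive term of order $n^{1/d}$. Conversely, for almost every assignment of destinations in a grid formation, the ratio to the optimal time is unbounded below order $c\log n/\log\log n$, and it grows like a power of $n$ at any fixed order. The lower bound also applies to composite polynomials with shared knots.

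## 1 Introduction

Direct methods replace an optimal control problem by a nonlinear program whose unknowns are the coefficients of an approximating function. Cichella, Kaminer, Walton, Hovakimyan and Pascoal [1, 2] use Bernstein polynomials for this purpose. They accept slow convergence in exchange for constraints that hold between the nodes. Their main motivation is the multi-vehicle mission, where increasing the order is expensive, and they illustrate it with eleven vehicles and polynomials of order eight. The method has since been extended to composite polynomials [3] and to constraints imposed on the control points [4].

The convergence theory in these works fixes the problem and lets the order $N$ grow. It leaves open a question on which the multi-vehicle application depends: *how fast must $N$ grow with the number $n$ of vehicles?* Piecewise polynomial trajectories are now computed for very large fleets [5], but we know of no result that answers this question.

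The closest guarantees come from coordinated motion planning. Let $D$ be the largest distance that a vehicle must cover, and let $E$ be the safety distance. Demaine, Fekete, Keldenich, Meijer and Scheffer [6] show that well separated labeled disks of unit speed can be rearranged in time $O(D)$. Guo and Yu [7] obtain small constants for random missions on grids. These schedules consist of order $D/E$ unit steps. To approximate them within the safety distance, Jackson's theorem requires degree $O(D/E)$, and the estimate for Bernstein approximants requires degree $O((D/E)^2)$. When a formation of $n$ vehicles is thoroughly reshuffled, $D/E$ is at least of order $n^{1/d}$.

The present article determines the required order up to factors of $\log\log n$. For a fixed tolerance in the arrival time and a fixed, sufficiently large spacing of the formations, the least order $N^*$ that serves all missions satisfies

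$$
c\,\frac{\log n}{\log\log n}\;\le\;N^*\;\le\;C\log n\,\log\log n .
$$

The upper bound is Theorem 1. The lower bound follows from Theorem 3. Theorem 2 shows that an order polylogarithmic in $D/E$ suffices even if every constraint must be certified by Bernstein coefficients.

The upper bound does not come from approximating a collision-free motion closely. We apply one linear smoothing operator to all trajectories. Each of them may move by far more than $E$, but nearby vehicles are moved by almost the same amount. This works for motions with few stages, in which the distance between two vehicles changes at most exponentially with the number of stages. We show that every mission can be carried out by such a motion. The result supports the suggestion of Davis [8], recalled in [1], that Bernstein polynomials would be useful where global behavior matters more than closeness of approximation.

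The lower bound is an entropy argument. Two polynomials of low degree cannot stay close for long unless they are close throughout. In a crowded region this forces the position of a vehicle at one time to reveal too much about both its origin and its destination.

Several ingredients are known. We use the Beneš network [9] and a variant of the perfect shuffle [10]. The reduction to tiles is in the spirit of [6]. The use of an optimal assignment to obtain collision-free straight motions is due to Turpin, Michael and Kumar [11]. Our smoothing kernel is a fast decreasing polynomial in the sense of Ivanov and Totik [12]. The conditioning step in the lower bound is that of Montanari [13] and of Raghavendra and Tan [14].

Section 2 collects notation and background, and Section 3 formulates the problem and its Bernstein approximation. Section 4 constructs piecewise affine motions, which Section 5 turns into polynomials. Section 6 proves the lower bound. Section 7 treats turn-rate constraints and spatial separation, and Section 8 concludes.

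## 2 Notation and mathematical background

The dimension $d\ge2$ is fixed. The symbols $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the standard basis. A *formation* is a list of $n\ge2$ points of $\mathbb R^d$. Its *clearance* is the least distance between two of them.

### 2.1 Bernstein polynomials

A Bernstein polynomial of order $N$ is a polynomial of degree at most $N$, written as

$$
x(t)=\sum_{k=0}^N \bar x_k\, b_{k,N}(t),\qquad b_{k,N}(t)=\binom Nk t^k(1-t)^{N-k},\qquad t\in[0,1].
$$

The *Bernstein approximant* of a function $y$ has the coefficients $\bar x_k=y(k/N)$. The following properties are standard [15].

**Property 1 (Shape).** The curve $x$ joins $\bar x_0$ to $\bar x_N$ and lies in the convex hull of its coefficients. The coefficients of $\dot x$ are $N(\bar x_{k+1}-\bar x_k)$. Consequently, Bernstein approximation preserves Lipschitz constants and convexity.

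**Property 2 (Squared norm).** The $k$th coefficient of $\|x\|^2$, as a polynomial of order $2N$, is $\mathbb E\langle\bar x_I,\bar x_{k-I}\rangle$. Here $I$ has the hypergeometric law $\Pr(I=i)=\binom Ni\binom N{k-i}/\binom{2N}k$. By Hoeffding's inequality [16],

$$
\Pr\big(|I/N-k/(2N)|\ge u\big)\le 2e^{-2Nu^2}.
$$

### 2.2 Auxiliary results

**Lemma 1 (Markov and Remez inequalities [17]).** Let $g$ be a real polynomial of degree at most $N$, and let $A\subset[0,1]$ have measure $|A|>0$. Then

$$
\max_{[0,1]}|\dot g|\le 2N^2\max_{[0,1]}|g|,\qquad \max_{[0,1]}|g|\le(4/|A|)^N\sup_A|g| .
$$

By projection onto unit vectors, both inequalities hold for vector valued polynomials.

**Lemma 2 (Beneš [9]).** Every permutation of $\{0,1\}^k$ is a composition of $2k-1$ maps, each of which adds to one bit, modulo 2, a function of the other bits. The bits are modified in the order $1,2,\dots,k,\dots,2,1$.

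**Lemma 3 (Smoothing kernel).** Let $0<\eta\le\tau\le1/2$. There is a nonnegative polynomial $\Phi$ of degree at most $C\tau^{-1}\log(1/\eta)$ such that

$$
\int_{-1}^1\Phi(u)\,du=1,\qquad \int_{\tau/2<|u|\le1}e^{|u|/\tau}\,\Phi(u)\,du\le\eta .
$$

Lemma 3 is proved in the Appendix.

## 3 Problem formulation

A *mission* consists of an initial formation $p_1,\dots,p_n$, a final formation $q_1,\dots,q_n$, a safety distance $E>0$ and a speed limit $V>0$. Time is normalized to $[0,1]$.

**Problem 1 (Problem $P$).** Minimize $t_f$ over Lipschitz curves $x_1,\dots,x_n:[0,1]\to\mathbb R^d$ subject to

$$x_i(0)=p_i,\qquad x_i(1)=q_i, \tag{1}$$

$$\|\dot x_i(t)\|\le Vt_f\quad\text{for almost all }t, \tag{2}$$

$$\|x_i(t)-x_j(t)\|\ge E\quad\text{for all }t\text{ and all }i\ne j. \tag{3}$$

Constraint (3) is called temporal separation in [1]. Our only standing assumption is necessary for feasibility.

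**Assumption 1.** Both formations have clearance at least $E$.

**Problem 2 (Problem $P_N$).** Solve Problem $P$ with each $x_i$ restricted to be a Bernstein polynomial of order $N$.

The constraints of Problem $P_N$ are not relaxed, and they are imposed on the whole interval, as in the multi-vehicle example of [1]. Let $T$ and $T_N$ be the infima of $t_f$ in the two problems, and let $D=\max_i\|q_i-p_i\|$. Then

$$D/V\le T\le T_N .$$

## 4 Piecewise affine motions

A *schedule with $M$ stages* is a family of continuous curves $y_i:[0,M]\to\mathbb R^d$ that are affine on each interval $[k-1,k]$. Its *length* is $\sum_kL_k$, where $L_k=\max_i\|y_i(k)-y_i(k-1)\|$. Its *clearance* is the least distance between two vehicles at a common time. It has *distortion* at most $\Lambda\ge1$ if every difference $z=y_i-y_j$ satisfies

$$
\|z(s')\|\le\Lambda\, e^{|s'-s|}\,\|z(s)\|\qquad\text{for all }s,s'\in[0,M]. \tag{4}
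$$

When schedules are concatenated, numbers of stages and lengths add, and distortion bounds multiply. Reversing a schedule changes none of these quantities.

We first permute a set whose points are described by binary digits. For an integer $m\ge2$, let $r=2+1/m$ and

$$
\Gamma_m=\Big\{\sum_{\alpha=1}^d\sum_{\ell=1}^m\xi_{\alpha,\ell}\,r^\ell e_\alpha\;:\;\xi_{\alpha,\ell}\in\{0,1\}\Big\}.
$$

The excess of $r$ over 2 opens a gap at every scale. It costs only a constant factor in size, because $\sum_{\ell=0}^m r^\ell\le2r^m<4\cdot2^m$.

**Lemma 4.** Every permutation of $\Gamma_m$ is realized by a schedule in $[0,4\cdot2^m]^d$ with at most $Cm$ stages, clearance at least 1 and distortion at most $Cm$. The $L_k$ have upper bounds whose sum is at most $C2^m$. These bounds and the number of stages do not depend on the permutation.

**Proof:** Each vehicle carries a table of bits $\xi_{\alpha,\ell}$, stored in *registers* $(\alpha,\ell)$ with axis $1\le\alpha\le d$ and level $0\le\ell\le m$. At integer times its position is $\sum\xi_{\alpha,\ell}r^\ell e_\alpha$. A register is *empty* if it holds 0 for every vehicle. Initially the registers of level 0 are empty. We use two kinds of stage.

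- A *write* replaces the content of one register $(\beta,\ell)$. Both the old and the new content must be functions, common to all vehicles, of the other registers of level at least $\ell$.
- A *slide* shifts the contents of a block of consecutive registers of one axis by one level, towards an adjacent empty register. The vacated register becomes empty.

**Step (1): clearance and distortion.** If $w_0\ge1$ and $w_{k+1}\ge rw_k$ for all $k$, then

$$
w_k-\sum_{k'<k}w_{k'}\ge\max\Big\{1,\frac{w_k}{m+1}\Big\}. \tag{5}
$$

Indeed, the left side is nondecreasing in $k$, and the sum is at most $w_k/(r-1)$.

Consider two vehicles with distinct tables, and let $J$ be the highest level at which the tables differ at the start of a stage. We claim that the tables remain distinct, that $J$ changes by at most one, and that throughout the stage

$$
\max\Big\{1,\frac{r^{J-1}}{m+1}\Big\}\le\|z\|\le2\sqrt d\,r^{J+1}. \tag{6}
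$$

In a write, the condition on the old content implies that the tables differ in some register $(\alpha,J)$ other than the one being written. The condition on the new content implies that they continue to agree above level $J$. Thus $J$ is unchanged. Coordinate $\alpha$ of $z$ equals $\pm r^J$ plus a combination of lower powers of $r$ with coefficients in $[-1,1]$, so (5) gives the lower bound.

In a slide, regard the bits as fixed and their weights as moving affinely. After the empty register is discarded, the weights on each axis satisfy the hypothesis of (5) at both ends of the stage, hence throughout it. Apply (5) to a bit that differs at level $J$. Its weight remains at least $r^{J-1}$.

In both cases the upper bound follows by summing a geometric series. This proves the claim. Since $r<e$, any sequence of writes and slides has clearance at least 1 and distortion at most $Cm$.

**Step (2): transfers.** The content of $(\alpha,\ell)$ can be *transferred* to an empty register $(\beta,\ell)$ by two writes: copy it, then erase the original. At level 0 we can do more. Let $g$ be any function of the registers other than $(\alpha,0)$ and $(\beta,0)$. Write $\xi_{\alpha,0}\oplus g$ into $(\beta,0)$, where $\oplus$ is addition modulo 2, and then erase $(\alpha,0)$. The erasure is a valid write because the old content equals $\xi_{\beta,0}\oplus g$. Hence a bit that is transferred at level 0 can be modified by an arbitrary function of the other bits.

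**Step (3): sweeps.** Fix an axis $\alpha$ and another axis $\beta$. A *sweep* of $\alpha$ consists of rounds $j=m,m-1,\dots,0$. Round $j$ performs four operations:

1. transfer $(\alpha,0)$ to $(\beta,0)$;
2. slide levels $1,\dots,j$ of axis $\alpha$ down;
3. transfer $(\beta,j)$ to $(\alpha,j)$;
4. slide levels $0,\dots,j-1$ of axis $\beta$ up.

The slides are omitted for $j=0$. Each operation empties the register needed by the next, and $(\beta,0)$ is empty after every round.

The bit moved by the first operation of round $j$ is the one that started in $(\alpha,m-j)$. Therefore the bits $\xi_{\alpha,1},\dots,\xi_{\alpha,m}$ are transferred at level 0 in this order. The reversed sweep transfers them in the opposite order and returns every bit to its original register. At each stage, the register occupied by a given bit is the same for all vehicles.

Apply Lemma 2 to the $dm$ bits, ordered first by axis and then by level. For $\alpha=1,\dots,d$, run the sweep and its reverse, and make the prescribed modifications during the forward sweep. Then do the same for $\alpha=d,\dots,1$, making the remaining modifications during the reversed sweep. This realizes the permutation with $4d$ sweeps. Round $j$ has at most six stages, each with $L_k\le r^j$, which gives the remaining assertions. ∎

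**Lemma 5.** Let $\Delta_0=32\sqrt d$ and $R\ge2$. Suppose that both formations have clearance at least $\Delta_0$ and that $\|q_i-p_i\|\le R$ for all $i$. Then they are joined by a schedule with at most $C\log R$ stages, length at most $CR$, clearance at least 1 and distortion at most $C(\log R)^{d+1}$.

**Proof:** **Step (1): rounding.** In the first stage, move $p_i$ to a nearest point $p_i'$ of $16\mathbb Z^d$. In the last stage, reach $q_i$ from a nearest point $q_i'$ of $16\mathbb Z^d+8e_1$. Rounding changes a difference by at most $16\sqrt d$, which is at most half its norm. These two stages therefore have distortion at most 3 and clearance at least 1. The $2n$ points $p_i'/8$ and $q_i'/8$ are distinct points of $\mathbb Z^d$.

**Step (2): reduction to blocks.** Choose a positive integer $A\le CR$ with $\|q_i'-p_i'\|\le8A$ for all $i$. Let $m\ge2$ be least with $2^m\ge(d+1)A$. For $\kappa=0,\dots,d$, partition $\mathbb Z^d$ into the blocks

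$$
\kappa A(1,\dots,1)+2^mw+\{0,\dots,2^m-1\}^d,\qquad w\in\mathbb Z^d .
$$

In each coordinate, the walls between blocks lie at half-integers, and walls of different partitions are at least $A$ apart. So each coordinate separates $p_i'/8$ from $q_i'/8$ in at most one partition. Assign vehicle $i$ to a partition in which these two points share a block.

For $\kappa=0,\dots,d$ in turn, apply the product of the transpositions $(p_i'/8\;\;q_i'/8)$ over the vehicles assigned to $\kappa$. This permutation preserves the blocks of partition $\kappa$, delivers these vehicles and fixes all the others. It remains to realize it by a schedule.

**Step (3): opening the blocks.** Write an integer $u$ as $\kappa A+2^mw+\sum_{\ell=1}^m\xi_\ell2^{\ell-1}$ with $w\in\mathbb Z$ and $\xi_\ell\in\{0,1\}$, and set

$$
F(u)=8(\kappa A+2^mw)+\sum_{\ell=1}^m\xi_\ell r^\ell .
$$

By (5), every increment $f=F(u+1)-F(u)$ lies in $[1,8\cdot2^m]$. Move each coordinate of each vehicle along

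$$(1-\theta(s))\,8u+\theta(s)F(u),\qquad 0\le s\le m+1,$$

where $\theta(0)=0$, $\theta(k)=2^{k-1-m}$ for $k=1,\dots,m+1$, and $\theta$ is affine in between.

The increment at time $s$ is $8(1-\theta(s))+\theta(s)f$. It is at least 1, and it is within absolute constant factors of $1+2^{s-m}f$. Up to sign, every coordinate difference is a sum of such increments. This schedule therefore has clearance at least 1 and distortion at most $C$. Its length is at most $C2^m$.

Each block has now become a translate of $\Gamma_m$. Apply Lemma 4 in all blocks simultaneously, ignoring unoccupied points. Vehicles in blocks $w\ne w'$ remain at a distance between $4$ and $12\sqrt d$ times $2^m\|w-w'\|_\infty$, so the distortion is still at most $Cm$. Finally, reverse the opening.

Concatenating the $d+1$ resulting schedules with the two rounding stages proves the lemma. ∎

In Lemmas 6 and 7 and in the proofs of Section 5, $\varepsilon$ is positive and smaller than a sufficiently small constant $\varepsilon_0(d)\le1/10$.

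**Lemma 6.** Suppose that both formations have clearance at least $\sigma$ and that $\|q_i-p_i\|\le\bar D$ for all $i$, where $\sigma\le\bar D\le X\sigma$ and $X\ge2$. Put $\mu=\varepsilon^{-1}\log(X/\varepsilon)$. Then the formations are joined by a schedule with at most $C\log(X/\varepsilon)$ stages, length at most $(1+C\varepsilon)\bar D$, clearance at least $c\varepsilon^5\sigma$ and distortion at most $\mu^C$.

**Proof:** Normalize $\bar D=1$, and partition $\mathbb R^d$ into cubes of side $\varepsilon$. Two vehicles belong to the same *class* if they start in the same cube and end in the same cube. Let $a_\kappa$ and $a_\kappa'$ be the lowest corners of the two cubes of class $\kappa$. Then $\|a_\kappa'-a_\kappa\|\le1+\sqrt d\,\varepsilon$.

Set $\delta=c\varepsilon^5$. We choose offsets $o_\kappa\in[0,\varepsilon]^d$, one class at a time, so that the points

$$\zeta_\kappa(s)=(1-s)a_\kappa+sa_\kappa'+o_\kappa$$

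are at least $\delta$ apart for every $s\in[0,1]$. Only classes with both corners within distance $C$ of $a_\kappa$ can obstruct class $\kappa$, and there are at most $C\varepsilon^{-2d}$ of them. Each one excludes the offsets within distance $\delta$ of a segment, which occupy a volume of at most $C\delta^{d-1}\varepsilon$ in $[0,\varepsilon]^d$. The excluded volume is thus at most $Cc^{d-1}\varepsilon^{3d-4}$. Since $d\ge2$, this is less than $\varepsilon^d$ when $c$ is small, and the choice is possible.

Let $\lambda=\delta/(4\sqrt d)$. In the main stage, vehicle $i$ of class $\kappa$ follows

$$\zeta_\kappa(s)+\lambda(p_i-a_\kappa).$$

Within a class, differences are constant and have norm at least $\lambda\sigma$. Between classes, distances are at least $\delta/2\ge\lambda\sigma$ and vary by at most $C$. This stage has length at most $1+\sqrt d\,\varepsilon$ and distortion at most $C/\delta$.

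Vehicle $i$ begins the main stage within $3\sqrt d\,\varepsilon$ of $p_i$ and ends it within the same distance of $q_i$. Supply the two missing connections by Lemma 5, with $\lambda\sigma/\Delta_0$ as the unit of length and

$$R=3\sqrt d\,\varepsilon\Delta_0/(\lambda\sigma)\in[2,\,C\varepsilon^{-4}X].$$

Each connection has length at most $C\varepsilon$ and clearance at least $\lambda\sigma/\Delta_0$. The total distortion is at most $C\varepsilon^{-5}\log^{2d+2}(X/\varepsilon)\le\mu^C$. ∎

## 5 Feasibility and near-optimality of Problem $P_N$

We now address two questions:

1. which order makes Problem $P_N$ nearly as good as Problem $P$;
2. which order suffices if the constraints must be certified by Bernstein coefficients.

They are answered in Theorems 1 and 2.

**Theorem 1 (Sufficient order).** There is a constant $C_0=C_0(d)$ with the following property. Let $0<\varepsilon\le1/2$ and

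$$
N\ge C_0\,\mu\log\mu,\qquad \mu=\varepsilon^{-1}\log(n/\varepsilon).
$$

(a) For every mission satisfying Assumption 1, Problem $P_N$ is feasible and

$$
T_N\le\frac{1+\varepsilon}{V}\,\max\big\{D,\;C_0\,\varepsilon^{-7}n^{1/d}E\big\}.
$$

(b) If both formations have clearance at least $C_0\varepsilon^{-5}E$, then

$$
T\le T_N\le(1+\varepsilon)D/V\le(1+\varepsilon)T .
$$

In this case $n$ may be replaced by $\min\{n,\,2+D/E\}$ in the definition of $\mu$.

The main step of the proof is the following lemma.

**Lemma 7.** Under the hypotheses of Lemma 6, and with $\mu$ as defined there, let $\gamma=\sigma\varepsilon^6/X$. There are polynomials $x_i$ of degree at most $C\mu\log\mu$ that satisfy (1) and

$$
\|\dot x_i\|\le(1+C\varepsilon)\bar D,\qquad \|x_i-x_j\|\ge c\varepsilon^5\sigma\quad(i\neq j)\qquad\text{on }[0,1],
$$

$$
\|\dot x_i\|\le\gamma\qquad\text{on }[0,\varepsilon]\cup[1-\varepsilon,1].
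$$

**Proof:** **Step (1): timing.** Take the schedule of Lemma 6. Let $\Lambda\le\mu^C$ bound its distortion and let $\bar L=(1+C\varepsilon)\bar D$ bound its length. Append stationary stages so that it has $M=\lceil C'\log(X/\varepsilon)\rceil$ stages, where $C'$ is a large constant. Put $\tau=\varepsilon/(2M)$.

Let the vehicles rest until $t=2\varepsilon$. Then, for $k=1,\dots,M$, traverse stage $k$ at a constant rate in time $\tau+(1-5\varepsilon)L_k/\bar L$, and pause for time $\tau$. The motion ends by $t=1-2\varepsilon$, and the vehicles rest afterwards. From now on $y_i(t)$, $t\in\mathbb R$, denotes this timed motion. It has three properties:

- $\|\dot y_i\|\le(1+C\varepsilon)\bar D$ almost everywhere.
- Every difference $z=y_i-y_j$ satisfies $\|z(t')\|\le\Lambda e^{|t'-t|/\tau}\|z(t)\|$, by (4).
- The image under $z$ of any time interval of length $\tau$ is a segment or a point. Indeed, because of the pauses, such an interval involves only one stage.

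**Step (2): smoothing.** Take $\Phi$ from Lemma 3 with $\eta=\tau/(3\Lambda)$. Its degree is at most $C\mu\log\mu$. Define

$$\tilde y_i(t)=\int_{-1}^1y_i(t-u)\,\Phi(u)\,du .$$

Since $\dot y_i$ vanishes outside $[0,1]$,

$$\dot{\tilde y}_i(t)=\int_0^1\dot y_i(v)\,\Phi(t-v)\,dv\qquad\text{for }t\in[0,1].$$

Hence $\tilde y_i$ is a polynomial on $[0,1]$, of degree at most $1+\deg\Phi$, and it inherits the speed bound.

**Step (3): separation.** Fix $t$ and a difference $z$, and let $\tilde z$ be the corresponding difference of the smoothed curves. Let $\rho\ge1-\eta$ be the integral of $\Phi$ over $[-\tau/2,\tau/2]$. The set $z([t-\tau/2,t+\tau/2])$ is convex, so there is a time $t^*$ with $|t^*-t|\le\tau/2$ and

$$\int_{-\tau/2}^{\tau/2}z(t-u)\,\Phi(u)\,du=\rho\,z(t^*).$$

In the remaining part of the integral, use $\|z(t-u)\|\le2\Lambda e^{|u|/\tau}\|z(t^*)\|$. Lemma 3 then gives

$$
\|\tilde z(t)\|\ge(1-\eta-2\Lambda\eta)\,\|z(t^*)\|\ge\tfrac12\|z(t^*)\|\ge c\varepsilon^5\sigma. \tag{7}
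$$

**Step (4): end points.** The integral of $\Phi$ over $\varepsilon\le|u|\le1$ is at most $e^{-\varepsilon/\tau}=e^{-2M}$. Consequently $\|\tilde y_i(0)-p_i\|$, $\|\tilde y_i(1)-q_i\|$ and the speed of $\tilde y_i$ on $[0,\varepsilon]\cup[1-\varepsilon,1]$ are all at most $C\bar De^{-2M}$. This is at most $\gamma/3$ if $C'$ is large. Set

$$x_i(t)=\tilde y_i(t)+(1-t)\big(p_i-\tilde y_i(0)\big)+t\big(q_i-\tilde y_i(1)\big).$$

The correction has norm at most $\gamma/3$, and its derivative has norm at most $2\gamma/3$. Since $\gamma\le\varepsilon^6\sigma$, all assertions follow. ∎

**Proof of Theorem 1:** It suffices to treat $\varepsilon\le\varepsilon_0$ and to obtain the factor $1+C\varepsilon$. The theorem then follows on replacing $\varepsilon$ by $c\varepsilon$. Let $c_1\le1$ be a valid constant in the clearance bounds of both Lemma 6 and Lemma 7, and put

$$\sigma_0=2E/(c_1\varepsilon^5).$$

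**Step (1): separated formations.** Suppose that both formations have clearance at least $3\sigma_0$. If $D\le\sigma_0$, straight lines at constant velocity keep the vehicles at least $\sigma_0$ apart. Otherwise apply Lemma 7 with $\sigma=\sigma_0$, $\bar D=D$ and $X=2+D/E$. This proves (b) with $2+D/E$ in place of $n$.

**Step (2): spreading an arbitrary formation.** Put

$$D_*=\max\{D,\;\varepsilon^{-2}n^{1/d}\sigma_0\},\qquad \sigma=\varepsilon^2D_*\,n^{-1/d}\ge\sigma_0 .$$

Choose $n$ distinct points $g_i$ of $\{0,\dots,\lceil n^{1/d}\rceil-1\}^d$, and number them so as to maximize $\sum_i\langle g_i,p_i\rangle$. Exchanging two indices shows that $\langle g_i-g_j,\,p_i-p_j\rangle\ge0$.

Let coordinate $\alpha$ of $\psi_i\in[0,1)^d$ be the fraction of the points $p_1,\dots,p_n$ whose coordinate $\alpha$ is strictly less than that of $p_i$. Then $\langle\psi_i-\psi_j,\,p_i-p_j\rangle\ge\|p_i-p_j\|/n$. For $i\ne j$, the vectors $u_i=\sigma(2g_i+\psi_i)$ satisfy

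$$
\|u_i\|\le C\varepsilon^2D_*,\qquad\|u_i-u_j\|\ge\sigma,\qquad\langle u_i-u_j,\,p_i-p_j\rangle\ge\frac\sigma n\|p_i-p_j\|. \tag{8}
$$

In particular, the formation $(p_i+u_i)$ has clearance at least $\sigma$. Construct vectors $v_i$ for the final formation in the same way.

Apply Lemma 7 with $\bar D=(1+C\varepsilon^2)D_*$ and $X=2n\varepsilon^{-2}$. It gives polynomials $w_i$ from $p_i+u_i$ to $q_i+v_i$. Their degree is at most $C\mu\log\mu$, with $\mu$ as in the theorem.

**Step (3): restoring the end points.** Let $\chi$ be the Bernstein approximant of order $N'$ of $\max\{0,1-2t/\varepsilon\}$. By Property 1, $\chi$ is convex and

$$\chi(0)=1,\qquad 0\le\chi(t)\le1-t,\qquad|\dot\chi|\le2/\varepsilon .$$

The value $\chi(\varepsilon)$ is at most the probability that a binomial variable of mean $N'\varepsilon$ is at most half its mean. By the Chernoff bound, $\chi(\varepsilon)\le e^{-N'\varepsilon/8}$. Convexity gives $\chi(t)\le2\chi(\varepsilon)(1-t)$ for $t\ge\varepsilon$. We can therefore choose $N'\le C\mu$ so that

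$$
\chi(t)\max\{\|u_i\|,\|v_i\|\}\le\gamma(1-t)\qquad\text{for }\varepsilon\le t\le1\text{ and all }i. \tag{9}
$$

Define

$$x_i(t)=w_i(t)-\chi(t)u_i-\chi(1-t)v_i .$$

These polynomials satisfy (1), and by (8) their speed is at most $(1+C\varepsilon)D_*$.

On $[\varepsilon,1-\varepsilon]$, inequality (9) gives $\|x_i-x_j\|\ge c_1\varepsilon^5\sigma-2\gamma\ge E$.

On $[0,\varepsilon]$, Lemma 7 and (9) show that $x_i(t)$ lies within $2\gamma t$ of $p_i+(1-\chi(t))u_i$. Project $x_i-x_j$ onto the direction of $p_i-p_j$. By (8), and because $\gamma\le\sigma/(4n)$,

$$\|x_i(t)-x_j(t)\|\ge\|p_i-p_j\|+\frac{\sigma t}{n}-4\gamma t\ge E .$$

The interval $[1-\varepsilon,1]$ is symmetric. This proves (a).

**Step (4).** It remains to prove (b) with $n$ in the definition of $\mu$. If $D_*=D$, use Step (3). Otherwise $\log((2+D/E)/\varepsilon)\le C\log(n/\varepsilon)$, and Step (1) applies. ∎

**Remark 1.** Some hypothesis on the formations is needed in (b). For tightly packed disks in the plane, even $VT/D$ is unbounded [6].

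Theorem 1 concerns the constraints (2) and (3) themselves, which [1] evaluates with distance and extremum algorithms. Imposing them on Bernstein coefficients is more conservative. The order nevertheless remains polylogarithmic, and the ordinary Bernstein approximant suffices.

**Theorem 2 (Certification by coefficients).** Assume the hypothesis on the formations in Theorem 1(b), and let

$$N\ge\big(\varepsilon^{-1}\log((2+D/E)/\varepsilon)\big)^{C}.$$

Then Problem $P_N$ has a feasible solution with $t_f\le(1+\varepsilon)D/V$ in which all Bernstein coefficients of $\dot x_i$ have norm at most $Vt_f$, and all Bernstein coefficients of $\|x_i-x_j\|^2$, $i\ne j$, are at least $E^2$.

**Proof:** As before, it suffices to treat small $\varepsilon$ with the factor $1+C\varepsilon$. If $D\le\sigma_0$, let $y_i$ be the straight motion. Otherwise let $y_i$ be the timed motion from Step (1) of Lemma 7, with $\sigma=\sigma_0$, $\bar D=D$ and $X=2+D/E$. Every difference $z$ satisfies

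$$\|z\|\ge2E,\qquad\|\dot z\|\le B\|z\|\quad\text{almost everywhere}.$$

In the first case this holds with $B=2$. In the second it holds with $B=2e\Lambda/\tau$, by (4) and because each stage lasts at least $\tau$. The hypothesis on $N$ ensures that $N\ge64B^2$.

Let $x_i$ be the Bernstein approximant of $y_i$. Property 1 gives (1) and the assertion on $\dot x_i$. Gronwall's inequality gives $\|z(t\pm u)-z(t)\|\le(e^{B|u|}-1)\|z(t)\|$, and therefore

$$\langle z(t+u),z(t-u)\rangle\ge\big(2-e^{2B|u|}\big)\|z(t)\|^2 .$$

Use Property 2 with $t=k/(2N)$ and $U=|I/N-t|$. We have

$$\mathbb E\,e^{2BU}-1\le\int_0^\infty4B\,e^{2Bu-128B^2u^2}\,du<\frac34 .$$

So the $k$th coefficient of $\|x_i-x_j\|^2$ is at least $\|z(t)\|^2/4\ge E^2$. ∎

**Remark 2.** The usual bound on $\|x_i-y_i\|$ in this proof is of order $D/\sqrt N$, which can be far larger than $E$. It is never used. Here, as in (7), separation follows from a relative estimate on differences.

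## 6 A lower bound on the order of approximation

We prove the lower bound for a class that includes the composite polynomials of [3]. A *$(K,N)$-plan* is a family of $n$ continuous curves that satisfy (3) and are polynomials of degree at most $N$ on each of $K$ consecutive intervals covering $[0,1]$, where $K,N\ge1$. The intervals are shared by all vehicles but may depend on the mission. No speed limit or dynamics is imposed.

Fix two formations satisfying Assumption 1. A permutation $\pi$ is *realizable within radius $R$* if some $(K,N)$-plan takes $p_i$ to $q_{\pi(i)}$ for every $i$ and stays in the ball of radius $R$ about the origin.

**Theorem 3 (Necessary order).** There are $c_0>0$ and $n_0$, depending only on $d$, with the following property. Let $n\ge n_0$ and $S\ge1$. If at least $e^{-n}n!$ permutations are realizable within radius $R=Sn^{1/d}E$, then

$$KN\ge c_0\,\frac{\log n}{\log(S\log n)} .$$

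**Proof:** The proof has four steps. We (1) define a random plan, (2) condition on some of its trajectories so that two independent copies of a further one rarely meet, (3) show that one position nearly determines a polynomial piece, and (4) chain the pieces together. We write $H$ for entropy and $\mathcal I$ for mutual information [18].

Normalize $E=1$. We may assume $S\le n$ and $KN\le\log n$, since otherwise the conclusion holds with $c_0=1$. Reparametrize each plan so that its knots are $0,1,\dots,K$.

**Step (1).** Continuous piecewise polynomial curves with these knots form a space of dimension $d(KN+1)$, which we equip with the uniform norm. Its ball of radius $R$ contains a $1/8$-net with at most

$$(1+16R)^{d(KN+1)}\le e^h,\qquad h=C\log^2n,$$

elements. For each realizable permutation, fix a plan and round its curves to the net. The rounded curves of one plan are at least $3/4$ apart at all times.

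Cover the ball of radius $R$ in $\mathbb R^d$ by $Q$ disjoint grid cubes of diameter $1/2$, called *cells*, with $n\le Q\le CS^dn$. For a curve $Y$, let $Y[t]$ be the cell containing $Y(t)$. For a rounded curve, $Y[0]$ identifies its initial point $p_i$ and $Y[K]$ identifies its final point $q_j$.

Choose a realizable permutation uniformly at random. List the rounded curves of its plan as $Y_1,\dots,Y_n$, in an independent and uniformly random order. This sequence is exchangeable. The pairs $(Y_i[0],Y_i[K])$, $1\le i\le n$, determine both the permutation and the order. Their joint entropy is therefore at least

$$2\log n!-n\ge2n\log n-3n .$$

Let $0\le l\le n/h$, and put $W=(Y_1,\dots,Y_l)$ and $Y=Y_{l+1}$. Since $H(W)\le n$, subadditivity and exchangeability give

$$
H\big(Y[0],Y[K]\,\big|\,W\big)\ge2\log n-4. \tag{10}
$$

Given $W$ and the permutation, $Y[t]$ is uniformly distributed on $n-l\ge n/2$ distinct cells. Hence

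$$
\log(n/2)\le H\big(Y[t]\,\big|\,W\big)\le\log Q\qquad\text{for all }t. \tag{11}
$$

**Step (2).** The numbers $h_l=H(Y_{l+1}\mid Y_1,\dots,Y_l)$ lie in $[0,h]$. By exchangeability,

$$h_l-h_{l+1}=\mathcal I(Y_{l+1};Y_{l+2}\mid Y_1,\dots,Y_l).$$

Summing over $0\le l\le n/h$, we find an index $l$ for which this quantity is at most $h^2/n$. Fix this $l$.

Say that two curves *meet* if they are within distance $1/2$ at some common time. Let $Y'$ be a conditionally independent copy of $Y$ given $W$. Given $W$, the law of $(Y,Y')$ is the product of the marginals of $(Y_{l+1},Y_{l+2})$, and the latter two curves never meet.

If one law gives an event probability 0 and a second law gives it probability $a$, the relative entropy of the first with respect to the second is at least $-\log(1-a)\ge a$. Averaging over $W$, we obtain

$$
\Pr(Y\text{ and }Y'\text{ meet})\le h^2/n. \tag{12}
$$

**Step (3).** Put

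$$\theta=\big(4Qh^2\log^2Q\,/\,n\big)^N\ge1,\qquad\text{so that}\qquad\log\theta\le CN\log(S\log n).$$

Fix a piece $[k-1,k]$. Call two curves *far* if their distance exceeds $\theta$ somewhere on this piece. By the Remez inequality, the times in $[k-1,k]$ at which two far curves share a cell have measure at most $4\theta^{-1/N}$. There are no such times unless the curves meet. By (12) and Fubini's theorem, some $t_k\in[k-1,k]$ satisfies

$$
\Pr\big(Y,Y'\text{ are far and }Y[t_k]=Y'[t_k]\big)\le\frac{4\theta^{-1/N}h^2}{n}=\frac1{Q\log^2Q}. \tag{13}
$$

For a cell $\omega$, let $\rho_\omega=\Pr(Y[t_k]=\omega\mid W)$. Let $\varphi_\omega$ be the probability that $Y$ and $Y'$ are far, given $W$ and $Y[t_k]=Y'[t_k]=\omega$, with $\varphi_\omega=0$ if $\rho_\omega=0$. The left side of (13) equals $\mathbb E\sum_\omega\rho_\omega^2\varphi_\omega$.

Now let $Y''$ be a conditionally independent copy of $Y$ given both $W$ and $Y[t_k]$. The Cauchy–Schwarz inequality and $\varphi_\omega^2\le\varphi_\omega$ give

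$$
\Pr(Y,Y''\text{ are far})=\mathbb E\sum_\omega\rho_\omega\varphi_\omega\le\Big(Q\;\mathbb E\sum_\omega\rho_\omega^2\varphi_\omega\Big)^{1/2}\le\frac1{\log Q}.
$$

Let $s\in\{k-1,k\}$. If $Y$ and $Y''$ are not far, then $Y[s]$ is one of at most $C\theta^d$ cells determined by $Y''$. Splitting according to this event,

$$
\begin{aligned}
H\big(Y[s]\,\big|\,W,Y[t_k]\big)&=H\big(Y[s]\,\big|\,W,Y[t_k],Y''\big)\\
&\le\log2+\Pr(Y,Y''\text{ are far})\log Q+\log(C\theta^d)\\
&\le d\log\theta+C .
\end{aligned}\tag{14}
$$

**Step (4).** By (11), exchanging the roles of the two cells in (14) costs at most $\log(2Q/n)$. Thus

$$H\big(Y[t_k]\,\big|\,W,Y[k-1]\big)\le d\log\theta+\log(Q/n)+C .$$

Apply the chain rule along $Y[0],Y[t_1],Y[1],Y[t_2],\dots,Y[K]$ and compare with (10). This yields

$$2\log n-4\le\log Q+K\big(2d\log\theta+\log(Q/n)+C\big).$$

Since $Q/n\le CS^d$, we conclude that $\log n\le CKN\log(S\log n)$. ∎

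Theorems 1 and 3 apply to the same missions, and together they locate the threshold.

**Corollary 1 (The critical order).** Fix $0<\varepsilon\le1/2$ and $\Delta\ge C_0\varepsilon^{-5}$. Let $n\ge n_0$ vehicles occupy a cubic grid with $n^{1/d}$ points per side and spacing $\Delta E$, and let the mission be a permutation of this grid.

(a) For every permutation, $T_N\le(1+\varepsilon)T$ whenever $N\ge C(d,\varepsilon)\log n\log\log n$.

(b) For each $N\ge1$ and all but a fraction $e^{-n}$ of the permutations,

$$T_N\ge\Big(\frac{n^{c_0/N}}{3\sqrt d\,\Delta\log n}-1\Big)\,T .$$

In particular, $T_N/T\to\infty$ for these permutations if $N\le\frac{c_0}2\log n/\log\log n$, and $T_N/T$ is at least a power of $n$ if $N$ is fixed and $n$ is large.

**Proof:** Part (a) is Theorem 1(b). For part (b), center the grid at the origin. Its diameter is at most $D_0=\sqrt d\,\Delta En^{1/d}$, so $VT\le\frac32D_0$ by Theorem 1(b).

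Put $S=n^{c_0/N}/(2\log n)$. If $S\le\sqrt d\,\Delta$, the assertion is trivial. Otherwise Theorem 3 with $K=1$ shows that fewer than $e^{-n}n!$ permutations are realizable within radius $Sn^{1/d}E$. A feasible solution of Problem $P_N$ stays within radius $D_0+Vt_f$. Every other permutation therefore has $VT_N\ge Sn^{1/d}E-D_0$, and the assertion follows. ∎

**Remark 3.** Theorem 3 does not depend on the basis. It applies equally to pseudospectral trajectories and to splines with shared knots, provided separation is required at all times. For the missions of Corollary 1, Lemma 6 gives nearly optimal plans with $N=1$ and $K=O(\log n)$. The bound on $KN$ is therefore sharp up to one factor of $\log\log n$.

## 7 Examples

The multi-vehicle example of [1] also includes a minimum speed, a turn-rate limit and a spatial separation requirement. This section describes two classes of missions for which Theorem 1 meets such constraints. In both, we take $\varepsilon=1/2$ and $N=O(\log n\log\log n)$.

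### 7.1 Example 1 – Speed and turn-rate limits

Let $d=2$. Speeds must lie in $[V_{\min},V_{\max}]$, where $0<V_{\min}<V_{\max}$, and turn rates may not exceed $\omega_{\max}$. The initial and final headings are free. The fleet travels by a common vector $w$ and rearranges itself on the way, so that $\|q_i-p_i-w\|\le\rho$ for all $i$. Assume that

$$
\rho\ge\max\Big\{2^7C_0\sqrt n\,E,\;\frac{N^2V_{\max}^2}{V_{\min}\,\omega_{\max}}\Big\},\qquad\|w\|\ge2\rho\,\frac{V_{\max}+V_{\min}}{V_{\max}-V_{\min}} .
$$

Theorem 1(a) gives separated polynomials $x_i$ from $p_i$ to $q_i-w$ with $\|\dot x_i\|\le2\rho$. Fly the curves $x_i(t)+tw$ in time $t_f=(\|w\|+2\rho)/V_{\max}$.

Separation is unchanged, and the condition on $w$ keeps the speeds in the required range. By Markov's inequality, the acceleration is at most $4N^2\rho/t_f^2\le N^2V_{\max}^2/\rho$. The turn rate is at most this quantity divided by $V_{\min}$, hence at most $\omega_{\max}$.

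Every admissible motion needs time at least $(\|w\|-\rho)/V_{\max}$, so $t_f$ is within $3\rho/V_{\max}$ of the optimum. For large fleets the first term in the condition on $\rho$ dominates, and the turn-rate limit adds no restriction.

### 7.2 Example 2 – Spatial separation

Let the two formations lie in horizontal planes of $\mathbb R^3$ at distance $L$, each with clearance at least $\sqrt2E$. Let $D'$ be the largest horizontal displacement, and suppose that

$$L\ge2\max\{D',\;2^7C_0\sqrt{2n}\,E\},$$

with $C_0=C_0(2)$. Theorem 1(a) in the plane gives polynomials $x_i$ with $\|\dot x_i\|\le L$ and temporal separation $\sqrt2E$.

Consider the space curves $(x_i(t),Lt)$. Take $i\ne j$ and any two times $t,t'$, and put $u=L|t-t'|$. The squared distance between the corresponding points is at least

$$\max\{0,\sqrt2E-u\}^2+u^2\ge E^2 .$$

The $n$ paths are thus spatially separated, for any assignment of destinations satisfying the condition on $L$.

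## 8 Conclusions

This paper determined how the order of a Bernstein transcription must grow with the number of vehicles. For formations with sufficient constant spacing, order $O(\log n\log\log n)$ gives nearly time-optimal trajectories that satisfy the constraints at all times. Below order $c\log n/\log\log n$, the loss is unbounded for almost all assignments in a grid formation. Low-order transcriptions therefore remain nearly optimal for very large fleets, although no fixed order does.

The constants in our constructions are large, and the results concern the optimal value of Problem $P_N$ rather than the behavior of a local solver. Closing the remaining gap of $(\log\log n)^2$ and extending the analysis to environments with obstacles are open problems.

## Appendix

### A Proof of Lemma 3

For odd $\nu$, the identity $g_\nu(\sin\phi)=\sin(\nu\phi)/(\nu\sin\phi)$ defines a polynomial $g_\nu$ of degree $\nu-1$. It satisfies

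$$g_\nu(0)=1,\qquad|g_\nu(u)|\le\min\{1,\,1/(\nu|u|)\}\quad\text{on }[-1,1].$$

Let $J$ be the least integer with $3^{1-J}\le\tau/2$, so that $3^J<18/\tau$. Put $a_j=\lceil3^{2-j}/\tau\rceil$ and $a=\lceil C'\log(1/\eta)\rceil$, where $C'\ge1$ is chosen below. Define

$$G=g_{3^J}^{\,2a}\prod_{j=2}^Jg_{3^j}^{\,2a_j}.$$

The factor with index $j$ has degree at most $C/\tau$, and $J\le C\log(1/\tau)\le Ca$. Hence $\deg G\le Ca/\tau$.

If $\tau/2<|u|\le1$, then $3^{1-j}\le|u|\le3^{2-j}$ for some $j\in\{2,\dots,J\}$. For this $j$, both $|g_{3^j}(u)|$ and $|g_{3^J}(u)|$ are at most $1/3$, and $a_j\ge|u|/\tau$. Therefore

$$G(u)\le e^{-2a}e^{-|u|/\tau}.$$

On $[-1,1]$ we have $0\le G\le1$, and $G(0)=1$. Markov's inequality, rescaled to this interval, gives $|G'|\le(\deg G)^2$. It follows that $\int_{-1}^1G\ge(\deg G)^{-2}$. The polynomial $\Phi=G/\int_{-1}^1G$ thus satisfies

$$\int_{\tau/2<|u|\le1}e^{|u|/\tau}\Phi(u)\,du\le2(\deg G)^2e^{-2a}\le Ca^2\eta^{-2}e^{-2a}.$$

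Since $\eta\le1/2$, the right side is at most $\eta$ when $C'$ is a sufficiently large absolute constant. ∎
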